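\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\tg}{\tilde g}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\my}{\mathrm{my}}
\newcommand{\Bx}{\mathrm{Box}}
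\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Best-of-Both-Worlds Guarantees in\\ Online Resource Allocation With General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-both-worlds algorithms for \emph{online resource allocation} combine $\Ot(\sqrt T)$ regret on stochastic inputs with a constant competitive ratio and small constraint violation on adversarial ones. Many distributions, however, admit regret far below $\sqrt T$. We determine how much of this advantage survives when the algorithm must also withstand an adversary.
First, we attain the whole trade-off between the two regimes, for every distribution with a positive feasibility margin. Given an allowance $W\ge\sqrt T$, our algorithm has violation $\Ot(W)$ and asymptotic competitive ratio $\rho_{\rm adv}/(1+\rho_{\rm adv})$ on every input sequence. On stochastic inputs it matches, up to polylogarithmic factors, the best high-probability regret that policies with allowance $W$ can guarantee uniformly over horizons and nearby constraint levels, even if they know the distribution.
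Second, we prove a dichotomy. If all constraints are budgets, or if there is only one constraint, robustness costs at most polylogarithmic factors. As soon as a \emph{general} constraint coexists with any other constraint, its worst-case price is a factor $\widetilde\Theta(T/W)$. In particular, requiring $\Ot(\sqrt T)$ adversarial violation can turn polylogarithmic stochastic regret into $\widetilde\Omega(\sqrt T)$. General constraints are therefore harder than budgets for every algorithm.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In \emph{online resource allocation} (ORA), an agent sees the rewards and costs of a request, serves it irrevocably, and must meet some constraints over $T$ rounds. It rarely knows whether requests are stochastic or adversarial, which motivates \emph{best-of-both-worlds} algorithms. \citet{blm} gave one for budget constraints. \citet{source} extended the guarantee to \emph{general constraints}, whose costs may have either sign. Their dual gradient descent has $\Ot(\sqrt T)$ stochastic regret. On adversarial inputs with feasibility margin $\rho_{\rm adv}$, it earns a fraction $\alpha=\rho_{\rm adv}/(1+\rho_{\rm adv})$ of the optimum up to $\Ot(\sqrt T)$, with violation $\Ot(\sqrt T/\rho_{\rm adv})$.

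Two questions remain. First, $\sqrt T$ is the best stochastic rate only in the worst case. Depending on the distribution, the optimal regret can be constant, logarithmic, or an intermediate power of $T$ \citep{ag,liye,bkk}. Can a robust algorithm obtain the rate of the distribution it actually faces? Second, \citet{source} argue that general constraints are more difficult than budgets, because their margin is unknown and because an action can compensate one constraint with another. Yet their final rates in $T$ are those known for budgets. Is the difficulty in the problem, or only in the analysis?

We show that the two questions have a common answer. With budgets, a robust algorithm can keep the fast rates. With general constraints it may have to give them up, and the cause is cross-constraint compensation.

\subsection{Original Contributions}

Let there be $m$ general constraints and $M$ constraints in total. An algorithm with adversarial violation at most $W$ can never run a debt above $W$ on a general constraint, since the adversary may withdraw every means of repaying it. Let $R^*_W(\cP)$ be the best regret available under this restriction to policies that \emph{know} the distribution $\cP$. It is measured at high confidence, uniformly over horizons up to $T$ and over nearby constraint levels (Definition~\ref{def:front}). Thus $W\mapsto R^*_W(\cP)$ is the frontier between the two worlds, and $R^*_\infty(\cP)$ is the optimal regret when robustness is ignored. We make no smoothness, finite-support or non-degeneracy assumption.

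\begin{itemize}[leftmargin=0.5cm]
\item \textbf{One algorithm attains the frontier of every distribution} (Theorems~\ref{thm:adv} and~\ref{thm:stoc}). For any $W\ge\sqrt T$, it respects all budgets, has violation $\Ot(W)$, and earns $(1-o(1))\alpha\,\OPT-\Ot(\sqrt T)$ on every sequence. On i.i.d.\ inputs from an unknown $\cP$, it has no violation and regret $\Ot(1+R^*_W(\cP))$. The frontier is described by an explicit curvature of the dual function.
\item \textbf{Robustness is free with budgets, and with a single constraint} (Theorem~\ref{thm:price}(i)). If $m=0$ or $M=1$, then $\Ot(\sqrt T)$ adversarial $\alpha$-regret and violation are compatible with stochastic regret $\Ot(1+R^*_\infty(\cP))$ for all $\cP$ at once.
\item \textbf{In every other case its price is $\widetilde\Theta(T/W)$} (Theorem~\ref{thm:price}(ii)--(iii)). Adversarial $\alpha$-regret and violation $\Ot(W)$ never cost more than a factor $\Ot(T/W)$. Conversely, one general constraint and one further constraint suffice to build an instance with $R^*_\infty=\Ot(1)$ on which every algorithm with adversarial violation $W$ has regret plus violation $\Omega(T/W)$. Even the margin-dependent violation bound of \citet{source} forces $\widetilde\Omega(T^{1/4})$.
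\end{itemize}

Our algorithm does not track one optimal multiplier. It keeps its loss small against every multiplier that could still be optimal in hindsight, while a second set of weights holds its consumption near a target pace. The main difficulty is to show that low loss and good pace are compatible whenever \emph{some} policy with small debt has small regret. That policy is an arbitrary adaptive procedure. We extract the required information by running it on several input sequences that share all but a short suffix.

\subsection{Related Works}

Best-of-both-worlds guarantees for ORA are due to \citet{blm} for budgets, \citet{source} for general constraints, and \citet{repl} for replenishable budgets. \citet{bcc} treat general constraints under bandit feedback and show that the ratio $\alpha$ is optimal in their model. All these works have stochastic regret of order $\sqrt T$. \citet{mgz} prove a trade-off for AdWords between the \emph{competitive ratios} in the two regimes. The trade-off studied here is a different one: it arises among algorithms that all have vanishing average regret.

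A separate literature obtains fast stochastic rates without adversarial guarantees. It includes constant regret for finite supports \citep{ag,bw,vb,lizhang}, polylogarithmic regret for regular continuous distributions \citep{liye,jmz}, and intermediate polynomial rates \citep{bkk,zhang}. The closest work is \citet{bkk}, whose simulation-based policy uses the distribution and inherits the guarantees of reference algorithms satisfying suitable conditions. \citet{chen} show that gradually replenished inventories make online linear programming harder. Our lower bound persists when debts far above the natural $\sqrt T$ fluctuations are permitted. To our knowledge, the cost of adversarial robustness for fast rates in ORA has not been determined before.

We borrow several tools. Telescoping the hindsight value follows \citet{vb}. Moving the pace to a nearby kink of the value function appears in \citet{ag,bkk,jmz}. Comparing a greedy potential with an unknown stationary rule follows \citet{djsw}, and we use the linear weight update of \citet{cms}. Switching to a robust policy after a failed test follows \citet{bs}. The link between variance penalties and reweighted distributions is that of \citet{nd}.

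\section{Preliminaries}

We use the model of \citet{source}. In round $t\in[T]$, with $T\ge3$, the agent observes $\gamma_t=(f_t,g_t,h_t)$ and then picks $x_t\in\mathcal X$. Here $f_t:\mathcal X\to[0,1]$ is the reward, $g_t:\mathcal X\to[-1,1]^m$ gives the costs of the general constraints, and $h_t:\mathcal X\to[0,1]^n$ gives the consumption of $n$ resources. A void action $\varnothing$ has zero reward, cost and consumption. We take $\mathcal X$ compact and the functions continuous, so that maxima and measurable selections exist.

Resource $j$ has a hard budget $\beta_jT$, with $\beta_j\in(0,1]$. Let $\beta_{\min}=\min_j\beta_j$, or $1$ if $n=0$. Put $M=m+n$ and $\tg_t=(g_t,h_t-\beta)$, which takes values in $[-1,1]^M$. The reward and the violation are
\[
\Rew=\sum_{t\le T}f_t(x_t),\qquad V_T=\max_{i\in[m]}\sum_{t\le T}g_{t,i}(x_t),
\]
with $V_T=0$ if $m=0$. For a horizon $H$ and a \emph{target} $y\in\R^M$, the dynamic optimum is
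\[
\OPT_y=\max\Big\{\sum_{t\le H}f_t(x'_t):\ x'_1,\dots,x'_H\in\mathcal X,\ \sum_{t\le H}\tg_t(x'_t)\le Hy\Big\},
\]
with $\max\emptyset=-\infty$. The problem we want to solve has $H=T$ and $y=0$. For it we write $\OPT$ and $\Reg=\OPT-\Rew$.

Throughout, fix $\rho\in(0,\beta_{\min}]$ and a failure probability $0<\delta\le T^{-200M^2}$. The notation $\Oh$ hides absolute constants, and $\Ot$ hides polynomials in $M$, $1/\rho$ and $\ln(T/\delta)$.

\subsection{Stochastic Setting}

The inputs are i.i.d.\ from an unknown $\cP$. Our only assumption is that $\cP$ has \emph{margin at least $\rho$}: some possibly randomized map from inputs to actions has $\E\,\tg\le-\rho\one$. The algorithm receives $\rho$. If $m=0$, then $\rho=\beta_{\min}$ is always valid. In general, the choice $\rho=\min\{\beta_{\min},1/\ln T\}$ needs no prior knowledge and covers any fixed distribution with positive margin once $T$ is large.

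\subsection{Adversarial Setting}

The inputs form an arbitrary sequence, fixed in advance. Let
\[
\rho_{\rm adv}=\min_{t\le T}\max_{x\in\mathcal X}\min_{i\le M}\big(-\tg_{t,i}(x)\big)\ge0,\qquad \alpha=\frac{\rho_{\rm adv}}{1+\rho_{\rm adv}}.
\]
The \emph{$\alpha$-regret} is $\alpha\OPT-\Rew$. Nothing is known about $\rho_{\rm adv}$, which may be smaller than $\rho$.

Suppose that an algorithm has $\Pr(V_T>W)\le\delta$ on every sequence. Then the same bound holds for its violation after any round $t$, because all later inputs could be identically zero. Robustness thus restricts the behavior of an algorithm on stochastic inputs too. Our benchmark is subject to this restriction only.

\begin{definition}[Frontier]\label{def:front}
For horizon $H$ and target $y$, the \emph{debt} at time $t$ is $\max_{i\in[m]}\sum_{r\le t}(g_{r,i}(x_r)-y_i)$, or $0$ if $m=0$. An online policy is \emph{$W$-safe} under $\cP$ if, for each $t\le H$, its debt exceeds $W$ with probability at most $\delta$. Let $R^*_W(\cP)$ be the infimum of all $R\ge0$ with the following property. For every $H\le T$ and $\|y\|_\infty\le\rho/2$, some $W$-safe policy satisfies, with probability at least $1-\delta$,
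\[
\sum_{t\le H}f_t(x_t)\ge\OPT_y-R\qquad\text{and}\qquad\sum_{t\le H}\tg_t(x_t)\le Hy+R\one .
\]
\end{definition}

The benchmark policies may be randomized and may depend on $\cP$, $H$ and $y$. They may overdraw even the budgets by $R$, and they need no competitive ratio. Taking a worst case over constraint levels is customary in the study of fast rates \citep{ag,bkk}.

\subsection{Lagrangian Formulation}

We let the agent book more cost than it incurs, which amounts to discarding slack. The \emph{outcomes} of an input $\gamma$ are
\[
A_\gamma=\{(a,v):\ a=f(x),\ \tg(x)\le v\le\one\text{ for some }x\in\mathcal X\}.
\]
A \emph{rule} is a measurable map $\gamma\mapsto\pi(\gamma)\in\conv A_\gamma$. The means $\E\,\pi(\gamma)$ of all rules form a compact convex set $K$. For $p\in\R^M$, define
\[
\phi_\gamma(p)=\max_{(a,v)\in A_\gamma}\big(a-\ip pv\big),\qquad D(p)=\E\,\phi_\gamma(p)=\max_{(a,v)\in K}\big(a-\ip pv\big),
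\]
and write $\phi_t=\phi_{\gamma_t}$. These functions are convex and $1$-Lipschitz in $\|\cdot\|_1$. For $p\ge0$, $\phi_\gamma(p)$ is the maximum of the Lagrangian $f(x)-\ip p{\tg(x)}$. Set
\[
B=4/\rho,\qquad\Lambda=\{\lambda\ge0:\|\lambda\|_1\le B\},\qquad F(y)=\min_{\lambda\in\Lambda}\big(D(\lambda)+\ip\lambda y\big).
\]
We call $F$ the \emph{fluid value}. On $\Lambda$ we have $0\le\phi_\gamma\le2B$. The \emph{loss} of an outcome against $\lambda\in\Lambda$ is
\[
\ell_\gamma(a,v;\lambda)=\phi_\gamma(\lambda)-a+\ip\lambda v\in[0,3B].
\]
Finally, the \emph{myopic value} $\my(\gamma)$ is the largest expected reward of a lottery over actions whose expected $\tg$ is nonpositive for the input $\gamma$. Weak duality gives $\my(\gamma)\le\phi_\gamma(\lambda)$ for all $\lambda\ge0$.

\section{Algorithm}

The algorithm has two parameters: the debt allowance $W\in[0,\infty]$, and the fraction $\epsilon\in[0,1/2]$ of the competitive ratio that it may give up. Let $\cG=\Lambda\cap(\frac1{MT}\mathbb Z)^M$. Every point of $\Lambda$ is within $\ell_1$-distance $1/T$ of this grid. Define
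\begin{gather*}
L=\Big\lceil\ln\frac{16T^2|\cG|^2}{\delta}\Big\rceil,\qquad \eta=\frac{\epsilon\rho}{16L},\qquad N_0=\Big\lceil\frac{10^6L^3}{\rho^2}\Big\rceil,\\
S=2N_0+45L^{3/2}\sqrt T,\qquad \overline W=S+\min\{1100L^2W/\eta,\ \epsilon T\}.
\end{gather*}
Thus $L,N_0=\Ot(1)$ and $S=\Ot(\sqrt T)$. When $\epsilon=0$, every minimum containing a division by $\eta$ or $\epsilon$ is read as $0$.

\begin{algorithm}[!htp]
\caption{\textsc{Hedged Pacing}}\label{alg:core}
\begin{algorithmic}[1]
\Require $T,\rho,\delta,W,\epsilon$, and a target $\bar y$ (by default $\bar y=0$)
\State If $T<33N_0/\rho$, play $\varnothing$ in every round and stop
\State Play $\varnothing$ for $N_0$ rounds; set $t\gets N_0$, $b\gets T\bar y-N_0\one$, $\kappa\gets B$
\While{$T-t\ge N_0$} \Comment{One phase}
\State $N\gets\min\{t,T-t\}$, \ $s\gets5\sqrt{L/N}$, \ $y\gets b/(T-t)$ clipped to $[-\frac12,\frac12]^M$
\State Compute $\widehat\Delta$ by \eqref{eq:hat}, and set $w_e\gets1$ for every test $e$ in \eqref{eq:tests}
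\For{$r=t+1,\dots,t+\lfloor N/6\rfloor$}
\State Observe $\gamma_r$ and choose $(a_r,v_r)\in A_{\gamma_r}$ minimizing $\sum_ew_ez_e$\label{line:min}
\State Play the corresponding action; set $b\gets b-v_r$ and $w_e\gets w_e(1+z_e)$ for all $e$
\State If $\sum_ew_e>\exp(L)$, double $\kappa$ and reset all weights to $1$
\EndFor
\State $t\gets t+\lfloor N/6\rfloor$
\EndWhile
\State Play $\varnothing$ in the remaining rounds
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:core} works in phases. At the start of a phase, $y$ is the remaining slack per round, which we call the \emph{pace}, and $s$ is the statistical uncertainty. For $\lambda,\mu\in\cG$, let $\widehat X(\lambda,\mu)$ and $\widehat\sigma^2(\lambda,\mu)$ be the sample mean and the unbiased sample variance of $\phi_r(\lambda)-\phi_r(\mu)$ over $r\le t$. The quantity
\begin{equation}\label{eq:hat}
\widehat\Delta(\lambda)=\max_{\mu\in\cG}\Big[\widehat X(\lambda,\mu)+\ip{\lambda-\mu}y-\tfrac35s\,\widehat\sigma(\lambda,\mu)\Big]\ge0
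\end{equation}
is a cautious estimate of how suboptimal $\lambda$ will be in hindsight. The permitted deviations from the pace are
\begin{equation}\label{eq:tau}
\tau_i^-=s+\eta,\qquad
\tau_i^+=\begin{cases}s+\min\{\eta,\,16Ws^2/\eta\}&\text{if }i\le m,\\ s+\eta&\text{if }i>m.\end{cases}
\end{equation}
Only overspending on a general constraint is limited by $W$. There is one test for each $\lambda\in\cG$ and two for each constraint. An outcome $(a,v)$ of input $\gamma$ receives the scores
\begin{equation}\label{eq:tests}
z_\lambda=\frac{\ell_\gamma(a,v;\lambda)-\theta_\lambda}{6B},\qquad
z_{i,\pm}=\frac{\tau_i^\pm}4\big(\pm(v_i-y_i)-\tau_i^\pm\big),
\end{equation}
where $\theta_\lambda=\min\{3B,\,2\widehat\Delta(\lambda)+\kappa s^2\}$. All scores lie in $[-1/2,1/2]$. The number $\kappa$ is a guess of the difficulty of the instance.

Line~\ref{line:min} maximizes $a-\ip pv$ for some vector $p$, so the action maximizes the Lagrangian at the prices $p^+$. Updating the weights takes $|\cG|=(MT/\rho)^{\Oh(M)}$ further Lagrangian maximizations, which is polynomial for fixed $M$.

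Algorithm~\ref{alg:full} adds the protection against adversarial inputs. After each round $t$, it checks that
\begin{align}
\textstyle\sum_{r\le t}g_{r,i}(x_r)&\le\overline W&&\forall i\in[m],\tag{G1}\label{G1}\\
\textstyle\sum_{r\le t}(h_{r,j}(x_r)-\beta_j)&\le\epsilon\beta_j(T-t)+S&&\forall j\in[n],\tag{G2}\label{G2}\\
\textstyle\sum_{r\le t}f_r(x_r)&\textstyle\ge(1-\epsilon)\sum_{r\le t}\my(\gamma_r)-65BLS.\tag{G3}\label{G3}
\end{align}

\begin{algorithm}[!htp]
\caption{\textsc{Guarded Hedged Pacing}}\label{alg:full}
\begin{algorithmic}[1]
\State Follow Algorithm~\ref{alg:core} with $\bar y=0$ until one of \eqref{G1}--\eqref{G3} fails
\State Afterwards, play a lottery attaining $\my(\gamma_t)$ with probability $1-\epsilon$, and $\varnothing$ otherwise
\State Overriding both lines, play $\varnothing$ once some budget has less than one unit left\label{line:stop}
\end{algorithmic}
\end{algorithm}

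\section{Measuring the Cost of Pacing}\label{sec:cost}

This section contains the technical core of the paper. We first explain why a good stochastic policy may need a large debt. We then define a quantity that measures the cost of forbidding it.

\subsection{Why General Constraints Differ From Budgets}

\begin{example}\label{ex}
The actions are $\varnothing$ and the points of the unit disc in $\R^2$. Fix a drift $\chi\in[0,1/5]$, let $\xi_t$ be independent uniform signs, and put $e_t=(\chi,\xi_t/4)$. For $x$ in the disc, let
\[
f_t(x)=\tfrac12+\tfrac1{32}\big(2x_1+2x_2-\|x\|_2\big),\qquad (\tg_{t,1},\tg_{t,2})(x)=\tfrac14(x+e_t).
\]
The first constraint is general. The second is either general or a budget. Any further constraint has $\tg_{t,i}(x)=-1/2$ on the disc. All budgets have $\beta_j=1/2$. The action $-(1,1)/\sqrt2$ shows that the margin is at least $1/8$.
\end{example}

The actions must cancel the total imbalance $Z=\sum_te_t$. Once they do, the linear part of the reward is fixed, and the agent pays for the length $\sum_t\|x_t\|_2$ of its path. In hindsight the best path is straight, so the two constraints should be corrected together, in proportions that depend on $Z$. An online agent does best to wait until these proportions become clear. While it waits, its debt on the first constraint grows to order $\chi T$.

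For a budget this is harmless, since the void action always repays such a debt at a known rate. For a general constraint, an adversary may make repayment impossible. If $W$ is a small fraction of $\chi T$, a robust agent must therefore travel a distance of order $W$ by round $T/2$. At that time the direction of $Z$ is still uncertain by an angle of order $\sqrt T/W$. The resulting detour has length of order $W(\sqrt T/W)^2=T/W$. Theorem~\ref{thm:price} makes this precise.

\subsection{Matching Upper and Lower Bounds}

Let $\sigma(\lambda,\mu)$ be the standard deviation of $\phi_\gamma(\lambda)-\phi_\gamma(\mu)$ under $\cP$. The population version of \eqref{eq:hat} is
\[
\Delta_{y,s}(\lambda)=\max_{\mu\in\Lambda}\big[D(\lambda)-D(\mu)+\ip{\lambda-\mu}y-s\,\sigma(\lambda,\mu)\big]\ge0 .
\]

\begin{definition}[Paced curvature]
For $\eta\in[0,\rho/8]$ and $W\in[0,\infty]$, let $\Bx=\{v:-\tau_i^-\le v_i-y_i\le\tau_i^+\ \forall i\}$, with $\tau_i^\pm$ as in \eqref{eq:tau}. Define
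\begin{align*}
\psi_{\eta,W}(y,s)&=\min_{(a,v)\in K,\ v\in\Bx}\ \max_{\lambda\in\Lambda}\big[D(\lambda)-a+\ip\lambda v-2\Delta_{y,s}(\lambda)\big],\\
\cK_{\eta,W}&=\sup\big\{\psi_{\eta,W}(y,s)/s^2:\ \|y\|_\infty\le\rho/2,\ T^{-1/2}\le s\le\rho/8\big\},
\end{align*}
with $\sup\emptyset=0$.
\end{definition}

In words, $\psi$ is the smallest worst-case expected loss of a rule that stays near the pace. Multipliers that are visibly suboptimal at noise level $s$ are discounted.

\begin{lemma}\label{lem:geo}
Let $\|y\|_\infty\le\rho/2$ and $0<s\le\rho/8$.
\begin{enumerate}[(i)]
\item $0\le\psi_{\eta,W}(y,s)\le\min_{v\in\Bx}\max_{\|z-y\|_\infty\le s}\big[2F(z)-F(v)-F(2z-v)\big]\le2Bs$. In particular, $\cK_{\eta,W}\le2B\sqrt T$.
\item If $M=1$, then $\psi_{0,0}(y,s)\le\psi_{\rho/8,\infty}(y,s)$.
\end{enumerate}
\end{lemma}

Part (i) bounds $\psi$ by a second difference of $F$. This is of order $s^2$ where $F$ is smooth, and it vanishes if the graph of $F$ is a cone with apex at $v$. In Example~\ref{ex} the graph is such a cone, but reaching its apex requires a debt. Part (ii) says that, in one dimension, leaving the pace by more than the noise never helps.

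The next two lemmas show that the paced curvature governs the frontier.

\begin{lemma}[Achievability]\label{lem:up}
Let $\|\bar y\|_\infty\le\rho/4$ and $T\ge33N_0/\rho$. In the stochastic setting, with probability at least $1-\delta$, Algorithm~\ref{alg:core} has debt at most $\overline W$ at all times and satisfies
\[
\sum_{t\le T}\tg_t(x_t)\le T\bar y-\tfrac12N_0\one,\qquad \OPT_{\bar y}-\Rew\le\Oh\big(L^2\cK_{\eta,W}+L^3/\rho^3\big).
\]
\end{lemma}

Once $\kappa$ is above the curvature, some rule passes every test in expectation. The total weight is then a supermartingale, so $\kappa$ stops growing. The loss of a phase against $\lambda$ may still be large, but only by as much as $\lambda$ is suboptimal in hindsight. These two terms cancel in the regret. The proof is in Appendix~\ref{app:up}.

\begin{lemma}[Converse]\label{lem:low}
For every $\eta\in(0,\rho/8]$ and $W\in[0,\infty]$,
\[
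\cK_{\eta,W}\le\Oh\Big(\frac{R^*_W(\cP)+M^3\ln T}{\eta\rho}\Big).
\]
\end{lemma}

By duality, a large value of $\psi$ is witnessed by $M+2$ multipliers that no nearly paced rule can serve at once. We build one input sequence for each of them, on which it is as close to optimal as the noise allows. The sequences differ only in a final fraction of order $\eta$. Their empirical sums must be prescribed to within $\Ot(1)$, far below the usual fluctuations, and we show that this has probability at least $T^{-\Oh(M^2)}$. A good policy must therefore succeed on all of them with the same prefix decisions. The short suffix and the safety requirement force these decisions to be nearly paced, which bounds $\psi$. The proof is in Appendix~\ref{app:low}.

\section{Theoretical Results}\label{sec:res}

We now state the guarantees of Algorithm~\ref{alg:full} and derive the price of robustness. The proofs are in Appendix~\ref{app:res}.

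\subsection{Adversarial Setting}

\begin{theorem}\label{thm:adv}
On every input sequence, Algorithm~\ref{alg:full} respects all budgets. With probability at least $1-\delta$,
\[
V_T\le\Ot\big(\sqrt T+\min\{W/\epsilon,\ \epsilon T\}\big),\qquad \Rew\ge(1-\epsilon)\,\alpha\,\OPT-\Ot(\sqrt T).
\]
If $m=0$, then $\alpha$ can be replaced by $\beta_{\min}$.
\end{theorem}

The violation bound does not depend on $\rho_{\rm adv}$. Since each input is seen before acting, the myopic lottery earns the fraction $\alpha$ round by round and is feasible in expectation. The agent can therefore fall back on it at any time.

\subsection{Stochastic Setting}

\begin{theorem}[The frontier is attainable]\label{thm:stoc}
Let $\cP$ be any distribution with margin at least $\rho$. With probability at least $1-\delta$, Algorithm~\ref{alg:full} has $V_T\le0$ and $\Reg\le\Ot(1+\cK_{\eta,W})$. In particular $\Reg\le\Ot(\sqrt T)$ and, if $\epsilon>0$,
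\[
\Reg\le\Ot\Big(\frac{1+R^*_W(\cP)}{\epsilon}\Big).
\]
\end{theorem}

Take $\epsilon=1/(2\ln T)$ and $W\ge\sqrt T$. By Theorems~\ref{thm:adv} and~\ref{thm:stoc}, the algorithm reaches the point $(W,R^*_W(\cP))$ up to polylogarithmic factors in each coordinate, for all $\cP$ at once. Its competitive ratio is $(1-o(1))\alpha$. Since $\delta T\le1$, the regret bounds also hold in expectation.

\subsection{The Price of Robustness}

\begin{theorem}[Dichotomy]\label{thm:price}
In (i) and (ii), budgets always hold and the other guarantees hold with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item Suppose $m=0$ or $M=1$. With suitable parameters, Algorithm~\ref{alg:full} has $\alpha$-regret and violation $\Ot(\sqrt T)$ on every sequence. On every $\cP$ with margin at least $\rho$, it has $V_T\le0$ and
\[\Reg\le\Ot\big(1+R^*_\infty(\cP)\big).\]
\item Let $m,n$ be arbitrary and $\sqrt T\le W\le T/2$. With suitable parameters, Algorithm~\ref{alg:full} has $\alpha$-regret and violation $\Ot(W)$ on every sequence. On every $\cP$ with margin at least $\rho$, it has $V_T\le0$ and
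\[\Reg\le\Ot\Big(\frac TW\,\big(1+R^*_\infty(\cP)\big)\Big).\]
\item Suppose $m\ge1$, $M\ge2$ and $\rho\le1/16$. Let $T$ be even and larger than an absolute constant, and let $\sqrt T\le W\le T/240$. The distribution $\cP$ of Example~\ref{ex} with $\chi=48W/T$ has $R^*_\infty(\cP)=\Ot(1)$. Now consider any algorithm, possibly knowing $\cP$, that respects the budgets and has $\Pr(V_T>W)\le1/4$ on every sequence with $\rho_{\rm adv}\ge W/T$. Under $\cP$ it suffers
\[\Reg+\max\{V_T,0\}\ge c\,T/W,\]
both in expectation and with probability at least $1/40$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) cover every pair $(m,n)$. The lower bound assumes nothing about the competitive ratio, so it is caused by the violation requirement alone. It also applies to guarantees of the form $V_T\le C\sqrt T/\rho_{\rm adv}$, as in \citet{source}: taking $W=\sqrt C\,T^{3/4}$ gives a lower bound of order $T^{1/4}/\sqrt C$.

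Two classical families escape the lower bound, with any number of general constraints.

\begin{corollary}\label{cor}
Fix $\cP$ with margin at least $\rho$. Suppose that $F$ has a Lipschitz gradient on $[-\rho,\rho]^M$, or that $\mathcal X$ and the support of $\cP$ are finite. For $W=\sqrt T$ and $\epsilon>0$, with probability at least $1-\delta$, Algorithm~\ref{alg:full} has $\Reg\le\Ot(1/\epsilon)$, with a constant depending on $\cP$.
\end{corollary}

\section{Discussion and Open Problems}

At the scale $\sqrt T$, budgets and general constraints look alike. Below that scale they separate: a good stochastic policy may need to borrow, and only budgets guarantee that it can repay. The paced curvature measures the resulting cost for each distribution.

Our results have limits. We have not optimized the factors polynomial in $M$, $1/\rho$ and $\ln T$, and the running time is exponential in $M$. The frontier is defined at confidence $1-T^{-\Theta(M^2)}$ or higher, uniformly over horizons and nearby targets. We do not characterize the corresponding frontier for expected regret, although the lower bound in Theorem~\ref{thm:price}(iii) does hold in expectation. The drift in that lower bound depends on $W/T$. Finally, we do not know whether the factor $1-o(1)$ in the competitive ratio can be removed while still matching $R^*_W$ for every $W$.

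\newpage
\appendix

\section{Preliminary Results}

\begin{lemma}\label{lem:fluid}
We have $D(p)\ge\rho\|p\|_1$ for all $p\in\R^M$. If $\|v\|_\infty\le3\rho/4$, then $(F(v),v)\in K$.
\end{lemma}
\begin{proof}
The set $K$ is closed under raising cost coordinates up to $1$. By the margin assumption, it therefore contains a point $(a,v)$ with $a\ge0$ for each $v\in[-\rho,\rho]^M$. This proves the first claim.

By the minimax theorem, $\max\{a:(a,v')\in K,\ v'\le v\}=\inf_{\lambda\ge0}(D(\lambda)+\ip\lambda v)$. The objective on the right is at least $\rho\|\lambda\|_1/4$, and it is at most $1$ at $\lambda=0$. Hence the infimum equals $F(v)$. Raising $v'$ to $v$ proves the second claim.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Fix $y$ and inputs $\gamma_1,\dots,\gamma_H$ with $H\ge B(M+1)$. Suppose that some points $(a_t^\circ,v_t^\circ)\in\conv A_{\gamma_t}$ satisfy $\sum_tv_t^\circ\le H(y-\frac\rho4\one)$. Let $\Psi(\lambda)=H\ip\lambda y+\sum_t\phi_t(\lambda)$. Then $\OPT_y\ge\min_\Lambda\Psi-2B(M+1)$.
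\end{lemma}
\begin{proof}
We have $\Psi(\lambda)\ge H\rho\|\lambda\|_1/4$ for $\lambda\ge0$, and $\Psi(0)\le H$. By duality, the relaxation that allows outcomes in $\conv A_{\gamma_t}$ has value $\min_\Lambda\Psi$. Mix its solution with the given points, giving them weight $B(M+1)/H$. This loses at most $B(M+1)$ reward and leaves slack at least $M+1$ in each constraint.

By the Shapley--Folkman lemma in $\R^{M+1}$, the same total is obtained with all but at most $M+1$ outcomes in $A_{\gamma_t}$. Replace the exceptional outcomes by the void action. Each replacement lowers the reward, and raises each cost, by at most $1$.
\end{proof}

\begin{lemma}[Reweighting]\label{lem:tilt}
Fix $y$, $s>0$ and $\lambda\in\Lambda$. There are a function $\zeta(\gamma)$ with $\E\zeta=0$, $\E\zeta^2\le1$ and $|s\zeta|\le1$, and a rule $(a(\gamma),v(\gamma))$, such that the distribution $Q=(1+s\zeta)\cP$ satisfies
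\[
\E_Q\phi_\gamma(\lambda)+\ip\lambda y-\min_{\mu\in\Lambda}\big[\E_Qa+\ip\mu{y-\E_Qv}\big]\le\Delta_{y,s}(\lambda)+Bs^2 .
\]
\end{lemma}
\begin{proof}
The admissible functions $\zeta$ form a convex, weakly compact subset of $L^2(\cP)$. Let $X_\mu=\phi_\gamma(\lambda)-\phi_\gamma(\mu)$ and
\[
\Phi(\zeta,\mu)=\E[(1+s\zeta)X_\mu]+\ip{\lambda-\mu}y .
\]
This function is affine and weakly continuous in $\zeta$. It is continuous in $\mu$, and concave in $\mu$ because $1+s\zeta\ge0$.

Given $\mu$, put $\sigma=\sigma(\lambda,\mu)$ and $\zeta=-(X_\mu-\E X_\mu)/\max\{\sigma,4Bs\}$. This choice is admissible, and
\[
s\,\E[\zeta X_\mu]=-\frac{s\sigma^2}{\max\{\sigma,4Bs\}}\le-s\sigma+Bs^2 .
\]
So $\max_\mu\min_\zeta\Phi\le\Delta_{y,s}(\lambda)+Bs^2$. By Sion's minimax theorem, a single $\zeta$ satisfies this bound for all $\mu$. A second application of the minimax theorem gives a rule with $\min_\mu[\E_Qa+\ip\mu{y-\E_Qv}]=\min_\mu[\E_Q\phi_\gamma(\mu)+\ip\mu y]$, which completes the proof.
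\end{proof}

\begin{lemma}[Hitting a prescribed sum]\label{lem:hit}
Let $X(\gamma)\in[-1,1]^d$, and let $\zeta(\gamma)$ satisfy $\E\zeta=0$ and $\E\zeta^2\le1$. For $N\ge1$, put $\Theta=1+2d(1+\ln N)$. For i.i.d.\ inputs,
\[
\Pr\Big(\Big\|\sum_{t\le N}X(\gamma_t)-N\,\E X-\sqrt N\,\E[\zeta X]\Big\|_2\le4\sqrt d\,\Theta\Big)\ge\tfrac14e^{-2\Theta}.
\]
\end{lemma}
\begin{proof}
Let $Y=X-\E X$ have covariance $\Sigma$, and note that $\|Y\|_2^2\le4d$. Put $c=8d\Theta$ and $C_k=k\Sigma+cI$. Let $Z_k$ be the displacement still needed when $k$ draws remain. Thus $Z_N=\sqrt N\,\E[\zeta Y]$, and $Z_{k-1}=Z_k-Y$ for the next draw $Y$. Put $u_k=C_k^{-1}Z_k$ and $U_k=\ip{u_k}{Z_k}$. Cauchy--Schwarz gives $\ip u{Z_N}^2\le u^\top C_Nu$ for all $u$, so $U_N\le1$.

Define a law $\mathbb Q$ on input sequences as follows. As long as $U$ has not exceeded $2\Theta$, draw the next input with density $1+\ip{u_k}Y$ relative to $\cP$. Afterwards draw from $\cP$. The density lies in $[0,2]$, because $\|u_k\|_2^2\le U_k/c\le1/(4d)$.

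In a reweighted step, $Y$ has mean $\Sigma u_k$ and covariance at most $2\Sigma$. So $Z_{k-1}$ has mean $C_{k-1}u_k$. Since $C_{k-1}\succeq k\Sigma$,
\[
\E_{\mathbb Q}[U_{k-1}\mid\text{past}]\le u_k^\top C_{k-1}u_k+2\operatorname{tr}(C_{k-1}^{-1}\Sigma)\le U_k-u_k^\top\Sigma u_k+2d/k .
\]
The relative entropy of this step is at most its $\chi^2$-divergence, which is $u_k^\top\Sigma u_k$. Summing until $U$ exceeds $2\Theta$ or the draws end, we get
\[
\E_{\mathbb Q}U_{\rm stop}+\mathrm{KL}(\mathbb Q\,\|\,\cP^N)\le\Theta .
\]
By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ the process never exceeds $2\Theta$. In that case $\|Z_0\|_2^2=cU_0\le16d\Theta^2$. Finally, every event $\mathcal A$ satisfies $\mathbb Q(\mathcal A)\ln(1/\cP^N(\mathcal A))\le\mathrm{KL}(\mathbb Q\,\|\,\cP^N)+\ln2$, by data processing. The claim follows.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:cost}}

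\subsection{Proof of Lemma~\ref{lem:geo}}

Write $\Delta=\Delta_{y,s}$. Every $v\in\Bx$ has $\|v\|_\infty\le3\rho/4$, so $(F(v),v)\in K$ by Lemma~\ref{lem:fluid}.

(i) A multiplier attaining $F(y)$ has $\Delta=0$, and losses are nonnegative. Hence $\psi\ge0$. Since $\sigma(\lambda,\mu)\le\|\lambda-\mu\|_1$, the minimax theorem gives
\[
\Delta(\lambda)\ge\max_{\mu\in\Lambda}\min_{\|z-y\|_\infty\le s}\big[D(\lambda)-D(\mu)+\ip{\lambda-\mu}z\big]=\min_{\|z-y\|_\infty\le s}\big[D(\lambda)+\ip\lambda z-F(z)\big].
\]
For a minimizing $z$ and any $v\in\Bx$,
\begin{align*}
D(\lambda)-F(v)+\ip\lambda v-2\Delta(\lambda)&\le2F(z)-F(v)-D(\lambda)-\ip\lambda{2z-v}\\
&\le2F(z)-F(v)-F(2z-v).
\end{align*}
For $v=y$ this is at most $2Bs$, because $F$ is $B$-Lipschitz in $\|\cdot\|_\infty$.

(ii) Let $(a,v)$ attain $\psi:=\psi_{\rho/8,\infty}(y,s)$. If $|v-y|\le s$, there is nothing to prove. Otherwise let $v'=y+s\operatorname{sign}(v-y)$, and let $\lambda'$ attain $F(v')$. The expected loss of $(F(v'),v')$ against $\lambda$ is
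\[
\ell'=D(\lambda)-D(\lambda')+(\lambda-\lambda')v' .
\]
If $(\lambda-\lambda')(v-y)\ge0$, replacing $v'$ by $v$ can only increase this expression. Since $a\le D(\lambda')+\lambda'v$, we get $\ell'\le D(\lambda)-a+\lambda v\le2\Delta(\lambda)+\psi$. Otherwise,
\[
\ell'=D(\lambda)-D(\lambda')+(\lambda-\lambda')y-s|\lambda-\lambda'|\le\Delta(\lambda).
\]
In both cases $\ell'-2\Delta(\lambda)\le\psi$. \qed

\subsection{Proof of Lemma~\ref{lem:up}}\label{app:up}

Write $\cK=\cK_{\eta,W}$ and $\ell_r(\lambda)=\ell_{\gamma_r}(a_r,v_r;\lambda)$. For $t$ between $N_0$ and the end of the last phase, let $b_t$ be the value of $b$ after round $t$, and put
\[
y_t=\frac{b_t}{T-t},\qquad\Psi_t(\lambda)=\ip\lambda{b_t}+\sum_{r>t}\phi_r(\lambda),\qquad\Psi_t^*=\min_\Lambda\Psi_t .
\]
Each phase multiplies $t$ by at least $8/7$ or multiplies $T-t$ by at most $6/7$. So there are at most $8L$ phases. In each of them, $T^{-1/2}\le s\le\rho/(200L)$, $s^2N=25L$ and $sN\le5\sqrt{LT}$. A \emph{run} is a maximal stretch of rounds, within a phase, during which the weights are not reset.

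\textbf{Step 1: concentration.}
For $\lambda,\mu\in\cG$, let $X=\phi_\gamma(\lambda)-\phi_\gamma(\mu)\in[-2B,2B]$ and $\sigma=\sigma(\lambda,\mu)$. For an interval $I$ of at least two rounds, let $\widehat X_I$ and $\widehat\sigma_I^2$ be the sample mean and the unbiased sample variance. Each of the following bounds fails with probability at most $2e^{-L}$:
\begin{gather}
|\widehat X_I-\E X|\le\sigma\sqrt{2L/|I|}+3BL/|I|,\qquad|\widehat\sigma_I-\sigma|\le4B\sqrt{2L/(|I|-1)},\notag\\
\Big|\sum_{r\in I}\big(\phi_r(\lambda)-D(\lambda)\big)\Big|\le2B\sqrt{TL},\qquad\Big|\sum_{r\in I}\big(\my(\gamma_r)-\E\,\my\big)\Big|\le\sqrt{TL}.\label{eq:hoef}
\end{gather}
These are Bernstein's inequality, Theorem~10 of \citet{mp}, and Hoeffding's inequality. With probability at least $1-\delta/2$, they hold for all $I,\lambda,\mu$. Assume this from now on.

Consider a phase that starts after round $t$ and has $y=y_t$. Both $[1,t]$ and $[t+1,T]$ have at least $N$ rounds. On both, the sample mean is within $0.3s\sigma+0.12Bs^2$ of $\E X$, and $|\widehat\sigma-\sigma|\le1.6Bs$. Restricting $\mu$ to $\cG$ lowers $\Delta_{y,s}$ by at most $3/T\le0.12s^2$. Therefore, for all $\lambda\in\cG$,
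\begin{equation}\label{eq:sand}
\Delta_{y,s}(\lambda)-2Bs^2\le\widehat\Delta(\lambda)\le\frac{\Psi_t(\lambda)-\Psi_t^*}{T-t}+2Bs^2 .
\end{equation}

\textbf{Step 2: what the weights enforce.}
No weight ever exceeds $\frac32e^L\le e^{2L}$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So each test has $\sum(z-z^2)\le2L$ over any initial part of a run. From \eqref{eq:tests},
\[
z_\lambda-z_\lambda^2\ge\frac{\ell_r(\lambda)-3\theta_\lambda}{12B},\qquad z_{i,\pm}-z_{i,\pm}^2\ge\frac{\tau_i^\pm}4\big(\pm(v_{r,i}-y_i)-2\tau_i^\pm\big).
\]
Let $I$ consist of the first $j$ rounds of a phase, and suppose that it meets $\nu$ runs. Let $\kappa$ be the guess in force in its last round. Since $2sj\le sN/3$ and $8L/\tau_i^\pm\le sN/3$, we obtain
\begin{align}
\sum_{r\in I}\ell_r(\lambda)&\le3j\big(2\widehat\Delta(\lambda)+\kappa s^2\big)+24\nu BL&&\forall\lambda\in\cG,\label{eq:loss}\\
\pm\sum_{r\in I}(v_{r,i}-y_i)&\le2(\tau_i^\pm-s)j+\nu sN&&\forall i\in[M].\label{eq:pace}
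\end{align}

\textbf{Step 3: the guess and the pace stay bounded.}
Call a run \emph{certified} if, at its start, $\|y\|_\infty\le\rho/2$, the left inequality of \eqref{eq:sand} holds for all $\lambda\in\cG$, and $\kappa\ge\cK+4B$. This property is determined by the past.

In a certified run, the rule attaining $\psi_{\eta,W}(y,s)$ has expected loss at most $2\widehat\Delta(\lambda)+(4B+\cK)s^2$, and at most $3B$, against each $\lambda\in\cG$. Its mean cost lies in $\Bx$. So all its expected scores are nonpositive. Scores are affine in the outcome, so Line~\ref{line:min} does at least as well as this rule on every input. The total weight is therefore a nonnegative supermartingale. By the maximal inequality, it exceeds $e^L$ with probability at most $(|\cG|+2M)e^{-L}\le\delta/(2T)$. Hence, with probability at least $1-\delta/2$, no certified run ends with a doubling. Assume this too.

We show by induction on time that $\kappa\le2(\cK+4B)$ and $\|y_t-\bar y\|_\infty\le\rho/4$. While the first bound holds, Lemma~\ref{lem:geo} gives $\kappa\le12B\sqrt T$. There have then been at most $L$ doublings and at most $9L$ runs. While the second bound holds, clipping is inactive. For $t'$ in a phase that starts after round $t$,
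\begin{equation}\label{eq:upd}
y_{t'}-y_t=-\frac1{T-t'}\sum_{t<r\le t'}(v_r-y_t),\qquad T-t'\ge\tfrac56N\ge5(t'-t).
\end{equation}
Initially, $\|y_{N_0}-\bar y\|_\infty\le2N_0/(T-N_0)\le\rho/16$. Summing \eqref{eq:upd} over the phases and using \eqref{eq:pace}, we find at any time $t$ that
\begin{equation}\label{eq:drift0}
\|y_t-\bar y\|_\infty\le\frac{2N_0}{T-N_0}+4L\eta+9L\min\Big\{\frac65\cdot\frac\rho{200L},\ \frac{5\sqrt{LT}}{T-t}\Big\}.
\end{equation}
This is at most $\rho/16+\rho/8+\rho/16=\rho/4$. Consequently every run with $\kappa\ge\cK+4B$ is certified, and it does not end with a doubling. This closes the induction.

\textbf{Step 4: debt and feasibility.}
Let $d_t=(T-t)(\bar y-y_t)$. Since $\tg(\varnothing)\le0$, the definition of $b_t$ and \eqref{eq:drift0} give
\begin{equation}\label{eq:drift}
\sum_{r\le t}\big(\tg_r(x_r)-\bar y\big)\le d_t-N_0\one,\qquad\|d_t\|_\infty\le\frac{\epsilon\rho}4(T-t)+S .
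\end{equation}
Within a phase, $d_{t'}=\frac{T-t'}{T-t}d_t+\sum_{t<r\le t'}(v_r-y_t)$. For $i\le m$, inequality \eqref{eq:pace} shows that a phase raises $\max\{d_{t,i},0\}$ by at most $134LW/\eta+5\nu\sqrt{LT}$. Hence $d_{t,i}\le S+1100L^2W/\eta$ if $\eta>0$. Together with \eqref{eq:drift}, this bounds the debt by $\overline W$ during the phases.

In the first $N_0$ rounds the debt is at most $N_0$. At the end $t$ of the last phase, $T-t<N_0$, so $\|d_t\|_\infty\le N_0/4$. The final void rounds add at most $N_0/4$ to each coordinate of the sum in \eqref{eq:drift}. From then on this sum is at most $-\frac12N_0\one$. This proves the claims on debt and feasibility.

\textbf{Step 5: regret.}
Consider a phase $I=(t,t']$. The function $\Psi_{t'}$ is $2T$-Lipschitz, so some $\lambda\in\cG$ has $\Psi_{t'}(\lambda)\le\Psi^*_{t'}+2$. By the definition of the loss,
\[
\Psi_t(\lambda)=\Psi_{t'}(\lambda)+\sum_{r\in I}a_r+\sum_{r\in I}\ell_r(\lambda).
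\]
We have $6|I|\le T-t$ and $|I|s^2\le5L$. So \eqref{eq:loss} and \eqref{eq:sand} give
\[
\sum_{r\in I}\ell_r(\lambda)\le\Psi_t(\lambda)-\Psi_t^*+5L(12B+3\kappa)+24\nu BL .
\]
The term $\Psi_t(\lambda)$ cancels, leaving $\Psi_t^*\le\Psi_{t'}^*+\sum_{r\in I}a_r+\Oh(L\cK+\nu BL)$.

Sum this over the phases. Weak duality gives $\OPT_{\bar y}\le\Psi_{N_0}^*+3BN_0$. At the end of the last phase, $\Psi_t^*\le\Psi_t(0)\le N_0$. Therefore $\OPT_{\bar y}-\Rew\le\Oh(L^2\cK+BL^2+BN_0)$, as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:low}}\label{app:low}

Assume that $R^*_W(\cP)$ is finite, and fix $R>R^*_W(\cP)$. Fix $\|y\|_\infty\le\rho/2$ and $T^{-1/2}\le s\le\rho/8$. Write $\psi=\psi_{\eta,W}(y,s)$ and $\Delta=\Delta_{y,s}$. Put $E=600M^3\ln T$ and $Z=R+E$. It suffices to show that $\psi\le\Oh(BZs^2/\eta)$.

\textbf{Step 1: the horizon.}
Let $q=\lceil3/\eta\rceil+1\le4/\eta$, and set
\[
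H_2=\lfloor(qs)^{-2}\rfloor,\qquad H_1=(q-1)H_2,\qquad H=H_1+H_2 .
\]
If $H_2<Z$, then $1/s\le qZ$, and Lemma~\ref{lem:geo} gives $\psi\le2Bs\le8BZs^2/\eta$. So assume $H_2\ge Z$. Then
\begin{equation}\label{eq:H}
H\le s^{-2}\le T,\quad H\le2H_1,\quad\eta H_1\ge3H_2,\quad H_1\ge\frac\eta{16s^2},\quad Hs\le\sqrt{H_2},\quad E\le\frac{H\rho}{24}.
\end{equation}

\textbf{Step 2: a finite certificate.}
Let $G=D-2\Delta$, a continuous function on $\Lambda$. Apply the minimax theorem and Carath\'eodory's theorem to $\conv\{(G(\lambda),\lambda):\lambda\in\Lambda\}\subset\R^{M+1}$. We obtain $\lambda_1,\dots,\lambda_{M+2}\in\Lambda$ and a convex combination $(\bar G,\bar\lambda)$ of the points $(G(\lambda_j),\lambda_j)$ such that
\begin{equation}\label{eq:cert}
\bar G-\psi=\max_{(a,v)\in K,\ v\in\Bx}\big(a-\ip{\bar\lambda}v\big)=\inf_{p\in\R^M}\Big[D(p)+\max_{v\in\Bx}\ip{p-\bar\lambda}v\Big].
\end{equation}
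The second equality is Lagrangian duality. The middle term is at most $1+3B\rho/4=4$. By Lemma~\ref{lem:fluid} and $y\in\Bx$, the bracket is at least $\frac\rho2\|p\|_1-2$. So the infimum is attained at some $p$ with $\|p\|_1\le3B$. In particular $|\phi_\gamma(p)|\le4B$.

\textbf{Step 3: sequences with a common prefix.}
For each $j$, let $\zeta_j$, $Q_j$ and the rule $\pi_j$ be given by Lemma~\ref{lem:tilt} for $\lambda_j$. Let $v^\circ(\gamma)$ be the cost of a rule with $\E v^\circ\le-\rho\one$. Collect
\[
\frac{\phi_\gamma(p)}{4B},\qquad v^\circ(\gamma),\qquad\Big(\frac{\phi_\gamma(\lambda_j)}{4B},\ \pi_j(\gamma)\Big)_{j\le M+2}
\]
into one vector $X(\gamma)\in[-1,1]^d$, where $d\le11M^2$. Define the events
\begin{align*}
\mathcal A_0&:\ \Big\|\sum_{t\le H_1}X(\gamma_t)-H_1\E X\Big\|_\infty\le E,\\
\mathcal A_j&:\ \Big\|\sum_{H_1<t\le H}X(\gamma_t)-H_2\E X-Hs\,\E[\zeta_jX]\Big\|_\infty\le E .
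\end{align*}
Apply Lemma~\ref{lem:hit} with $\zeta=0$ and with $\zeta=Hs\zeta_j/\sqrt{H_2}$. In both cases $\Theta\le45M^2\ln T$. So each event has probability at least $p_0=\frac14T^{-90M^2}$. On $\mathcal A_0\cap\mathcal A_j$,
\begin{equation}\label{eq:typ}
\Big\|\sum_{t\le H}X(\gamma_t)-H\,\E_{Q_j}X\Big\|_\infty\le2E .
\end{equation}

Take a $W$-safe policy for $(H,y)$ with guarantee $R$. Say that it \emph{succeeds} if both inequalities of Definition~\ref{def:front} hold and its debt at time $H_1$ is at most $W$. It fails with probability at most $2\delta<p_0^2$. We can thus fix its random seed, and a prefix in $\mathcal A_0$, so that the conditional failure probability is below $p_0$. Each $\mathcal A_j$ is independent of the prefix and the seed. So each $\mathcal A_j$ contains a suffix on which the policy succeeds. Call the resulting input \emph{sequence $j$}. The policy takes the same first $H_1$ actions on all these sequences.

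\textbf{Step 4: the prefix is nearly paced.}
Let $\hat a$ and $\hat g$ be the averages of $f_t(x_t)$ and $\tg_t(x_t)$ over the prefix. Put $\hat v=\max\{\hat g,\,y-\eta\one\}$, coordinatewise. Success and \eqref{eq:H} give
\[
H_1\hat g_i\le Hy_i+R+H_2\le H_1y_i+3H_2\le H_1(y_i+\eta).
\]
For $i\le m$ they also give $\hat g_i-y_i\le W/H_1\le16Ws^2/\eta$. Hence $\hat v\in\Bx$.

Since $\hat g\le\hat v\le\one$, the pair $(\hat a,\hat v)$ is an average of outcomes of the prefix inputs. By $\mathcal A_0$, we have $\hat a-\ip p{\hat v}\le D(p)+4BE/H_1$. With \eqref{eq:cert}, this yields
\begin{equation}\label{eq:low1}
\psi\le\bar G-\hat a+\ip{\bar\lambda}{\hat v}+4BE/H_1 .
\end{equation}
Moreover, on each sequence $j$,
\begin{equation}\label{eq:book}
H_1\hat v+\sum_{t>H_1}\tg_t(x_t)\le Hy+R\one .
\end{equation}
If $\hat v_i=\hat g_i$, this is part of success. Otherwise the $i$-th coordinate on the left is at most $H_1y_i-3H_2+H_2\le Hy_i$.

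\textbf{Step 5: the prefix has small loss against every $\lambda_j$.}
On sequence $j$, let $\Psi(\mu)=H\ip\mu y+\sum_{t\le H}\phi_t(\mu)$. By \eqref{eq:typ} and \eqref{eq:H},
\[
\sum_{t\le H}v^\circ(\gamma_t)\le\big(H(s-\rho)+2E\big)\one\le H\big(y-\tfrac\rho4\one\big),\qquad H\ge B(M+1).
\]
So Lemma~\ref{lem:round} gives $\OPT_y\ge\min_\Lambda\Psi-2BE$. Bound $\phi_t(\mu)$ from below by its value at the outcome $\pi_j(\gamma_t)$. Then \eqref{eq:typ} and Lemma~\ref{lem:tilt} give
\[
\Psi(\lambda_j)-\min_\Lambda\Psi\le H\big(\Delta(\lambda_j)+Bs^2\big)+12BE\le2H_1\Delta(\lambda_j)+13BE .
\]
The losses in the suffix are nonnegative. Using $\mathcal A_0$, then \eqref{eq:book}, and then success, we obtain
\begin{align*}
H_1\big(D(\lambda_j)-\hat a+\ip{\lambda_j}{\hat v}\big)
&\le4BE+\Psi(\lambda_j)+BR-\sum_{t\le H}f_t(x_t)\\
&\le4BE+\Psi(\lambda_j)-\OPT_y+2BR\\
&\le2H_1\Delta(\lambda_j)+19BZ .
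\end{align*}
That is, $G(\lambda_j)-\hat a+\ip{\lambda_j}{\hat v}\le19BZ/H_1$ for every $j$. Take the convex combination from Step~2 and substitute it into \eqref{eq:low1}. This gives $\psi\le23BZ/H_1\le368BZs^2/\eta$. \qed

\section{Omitted Proofs of Section~\ref{sec:res}}\label{app:res}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
First ignore Line~\ref{line:stop} of Algorithm~\ref{alg:full}. Up to and including the first failed check, \eqref{G1}--\eqref{G3} hold with an additional slack of $2$. Later actions are independent, and they satisfy
\[
\E\,g_{t,i}(x_t)\le0,\qquad\E\,h_{t,j}(x_t)-\beta_j\le-\epsilon\beta_j,\qquad\E f_t(x_t)=(1-\epsilon)\my(\gamma_t).
\]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all three conditions hold at all times with additional slack $2+\sqrt{2TL}\le S$.

Line~\ref{line:stop} enforces the budgets and adds no violation. So $V_T\le\overline W+S$. Suppose that it first applies after round $t$, because of resource $j$. Then $\beta_j(T-t)-1\le\epsilon\beta_j(T-t)+2S$, so at most $(4S+2)/\rho$ rounds are lost. Hence
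\[
\Rew\ge(1-\epsilon)\sum_t\my(\gamma_t)-\Ot(\sqrt T).
\]
Finally, we use the mixture of \citet{source}. Play a reward-maximizing action with probability $\alpha$, and an action of margin $\rho_{\rm adv}$ otherwise. Each expected cost is at most $\alpha-(1-\alpha)\rho_{\rm adv}=0$, so $\my(\gamma_t)\ge\alpha\max f_t$. If $m=0$, mixing with $\varnothing$ gives $\my(\gamma_t)\ge\beta_{\min}\max f_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
If $T<33N_0/\rho$, no check fails, the agent always plays $\varnothing$, and $\Reg\le T=\Ot(1)$. Otherwise, work on the event of Appendix~\ref{app:up} with $\bar y=0$. We show that Algorithm~\ref{alg:full} coincides with Algorithm~\ref{alg:core} on this event. The theorem then follows from Lemmas~\ref{lem:up}, \ref{lem:geo} and~\ref{lem:low}.

The total consumption of resource $j$ is at most $\beta_jT-N_0/2$, so Line~\ref{line:stop} never applies. Condition \eqref{G1} is the debt bound of Lemma~\ref{lem:up}. During the phases, \eqref{G2} follows from \eqref{eq:drift} and $\rho\le\beta_j$. Outside them its left side is nonpositive.

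For \eqref{G3}, let $I$ consist of the first $j$ rounds of a phase that starts after round $t$. Let $\lambda\in\cG$ minimize $\frac1t\sum_{r\le t}\phi_r(\lambda)+\ip\lambda y$, so that $\widehat\Delta(\lambda)=0$. By \eqref{eq:loss} and $\kappa\le12B\sqrt T$,
\[
\sum_{r\in I}\ell_r(\lambda)\le180BL\sqrt T+216BL^2\le5BS .
\]
By \eqref{eq:pace} and \eqref{eq:drift}, $\|\sum_{r\in I}v_r\|_\infty\le\epsilon\rho j+2S$. Now use $a_r=\phi_r(\lambda)+\ip\lambda{v_r}-\ell_r(\lambda)$, inequality \eqref{eq:hoef}, and $\rho\|\lambda\|_1\le D(\lambda)$. This gives
\[
\sum_{r\in I}a_r\ge j(1-\epsilon)D(\lambda)-8BS\ge j(1-\epsilon)\,\E\,\my-8BS .
\]
There are at most $8L$ phases and at most $2N_0$ other rounds. Summing, and using \eqref{eq:hoef} for $\my$, proves \eqref{G3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
(i) If $m=0$, take $\epsilon=\rho/2$ and debt allowance $\infty$. Here $\rho_{\rm adv}=\beta_{\min}$ and $(1-\epsilon)\beta_{\min}\ge\beta_{\min}/(1+\beta_{\min})=\alpha$. So Theorems~\ref{thm:adv} and~\ref{thm:stoc} give the claim. If $M=1$, take $\epsilon=0$ and debt allowance $0$. Lemmas~\ref{lem:geo}(ii) and~\ref{lem:low} give $\cK_{0,0}\le\cK_{\rho/8,\infty}\le\Ot(1+R^*_\infty)$, and the same two theorems apply.

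(ii) Take $\epsilon=W/T$ and debt allowance $\infty$. Apply Theorems~\ref{thm:adv} and~\ref{thm:stoc}, noting that $\epsilon\alpha\OPT\le W$.

(iii) \textbf{Losses.} For $\omega$ in the unit disc, let $\lambda(\omega)=\frac18(2+\omega_1,\,2+\omega_2,\,0,\dots,0)$. At these prices, the Lagrangian of an action $x$ in the disc is
\[
\tfrac12-\tfrac1{32}\ip{2\one+\omega}{e_t}-\tfrac1{32}\big(\|x\|_2+\ip\omega x\big).
\]
It is maximized at $x=0$, where it is at least $5/16$. The Lagrangian of $\varnothing$ is at most $3/16$. Therefore, against $\lambda(\omega)$,
\begin{equation}\label{eq:exloss}
\text{$x$ has loss }\tfrac1{32}\big(\|x\|_2+\ip\omega x\big),\qquad\text{and $\varnothing$ has loss at least }\tfrac18 .
\end{equation}

\textbf{The instance is easy without robustness.} Run Algorithm~\ref{alg:core} with margin parameter $1/8$, $\epsilon=1/2$ and debt allowance $\infty$, so that $\eta=1/(256L)$. For $\|z\|_\infty\le1/8$, the point $x(z)=(4z_1-\chi,\,4z_2)$ lies in the disc. Its mean cost is at most $z$, with equality in the first two coordinates. By \eqref{eq:exloss}, it has zero loss against some $\lambda(\omega)$. Hence $F(z)=f(x(z))$, which is an affine function minus $\frac1{32}\|x(z)\|_2$.

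We apply Lemma~\ref{lem:geo}(i). All points used below have sup-norm at most $1/8$. If $\|x(y)\|_2\le4\eta$, choose $v$ within $\eta$ of $y$ with $x(v)=0$. Then $x(2z-v)=2x(z)$, and the second difference vanishes. Otherwise choose $v=y$. Put $u=x(y)$ and $u'=x(z)-u$, so that $\|u'\|_2^2\le32s^2$. The second difference is
\[
\tfrac1{32}\big(\|u\|_2+\|u+2u'\|_2-2\|u+u'\|_2\big)\le\frac{2\|u'\|_2^2}{32\|u\|_2}\le\frac{s^2}{2\eta}.
\]
So $\cK_{\eta,\infty}\le128L$. This argument is valid with any horizon $H\le T$ in place of $T$. Lemma~\ref{lem:up} then gives exact feasibility and regret $\Ot(1)$ for every target of sup-norm at most $1/32$. Horizons too short for that lemma have length $\Ot(1)$. Since $\rho/2\le1/32$, we conclude that $R^*_\infty(\cP)=\Ot(1)$.

\textbf{A robust algorithm must move early.} Fix any realization of the first $T/2$ inputs. Continue it with inputs that have $f=0$, $h=0$, and $g_i=-W/T$ on the disc for all $i\le m$. In the first half, the action $-(1,1)/\sqrt2$ has margin at least $1/10$. So this sequence has $\rho_{\rm adv}\ge W/T$. The second half can repay at most $W/2$. Hence, also under $\cP$, with probability at least $3/4$,
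\begin{equation}\label{eq:mid}
\sum_{t\le T/2}g_{t,1}(x_t)\le\tfrac32W .
\end{equation}
Let $J$ be the number of void actions in the first half, and let $U$ be the sum of the other actions in that half. The left side of \eqref{eq:mid} equals $\frac14(U_1+\chi(T/2-J))$. So \eqref{eq:mid} and $J\le T/4$ imply $\|U\|_2\ge6W$.

\textbf{Moving early is costly.} Let $Z=\sum_{t\le T}e_t=(48W,Z_2)$ and $\omega=Z/\|Z\|_2$. Playing $-Z/T$ in every round is feasible, makes the first two constraints tight, and has zero loss against $\lambda(\omega)$. Hence $\OPT=\sum_t\phi_t(\lambda(\omega))$. It follows that $\Reg+\ip{\lambda(\omega)}{\sum_t\tg_t(x_t)}$ is the total loss of the algorithm. The budgets hold and $\|\lambda(\omega)\|_1\le1$, so \eqref{eq:exloss} gives
\begin{equation}\label{eq:exreg}
\Reg+\max\{V_T,0\}\ge\tfrac18J+\tfrac1{32}\big(\|U\|_2+\ip\omega U\big)\ge0 .
\end{equation}

Let $S_1$ and $S_2$ be the sums of the signs $\xi_t$ in the two halves. By Chebyshev's inequality, $|S_1|\le\sqrt{2T}$ with probability at least $3/4$. So this bound and \eqref{eq:mid} hold together with probability at least $1/2$. Condition on such a first half. If $J>T/4$, the middle term of \eqref{eq:exreg} is at least $T/32$. Otherwise $\|U\|_2\ge6W$.

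By the central limit theorem, for large $T$ each of the events $S_2\in[\sqrt T,2\sqrt T]$ and $-S_2\in[\sqrt T,2\sqrt T]$ has probability at least $1/20$. On both events $|Z_2|\le\sqrt T\le W$, and the two ranges of $Z_2$ are at least $\sqrt T/2$ apart. On $[-W,W]$, the derivative of $\omega_2$ with respect to $Z_2$ is at least $1/(96W)$. So the two ranges of $\omega_2$ are at least $\sqrt T/(192W)$ apart. Throughout one of the two events, $\omega$ is therefore at distance at least $\sqrt T/(384W)$ from $-U/\|U\|_2$. On that event,
\[
\|U\|_2+\ip\omega U=\frac{\|U\|_2}2\,\Big\|\omega+\frac U{\|U\|_2}\Big\|_2^2\ge\frac3{384^2}\cdot\frac TW .
\]
This proves the bound with probability at least $1/40$. The bound in expectation follows, because the left side of \eqref{eq:exreg} is never negative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:stoc}, it suffices to bound $\cK_{\eta,W}$ by $1/\eta$ times a constant depending on $\cP$. If $F$ has a Lipschitz gradient, take $v=y$ in Lemma~\ref{lem:geo}(i).

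In the finite case, $F$ is the minimum of finitely many affine functions. Let $\mathcal H$ be the set of hyperplanes on which two of them coincide, and measure distances in $\|\cdot\|_\infty$. Since $\mathcal H$ is finite, there are $C\ge1$ and $r_0>0$ with the following property. For every $y\in[-1,1]^M$ and $r\le r_0$, the hyperplanes within distance $r$ of $y$ have a common point within distance $Cr$ of $y$.

Let $C'=C(3C)^{|\mathcal H|}$ and $s\le\min\{r_0,\eta\}/C'$. For some $r=(3C)^ks$ with $0\le k\le|\mathcal H|$, no hyperplane has distance from $y$ in $(r,3Cr]$. Let $v$ be the corresponding common point. If $\|z-y\|_\infty\le s$, the segment from $v$ to $2z-v$ stays within $3Cr$ of $y$. It thus meets only hyperplanes through its endpoint $v$, so $F$ is affine on it.

For large $T$ we have $\eta\le16/C'$. Since $Ws\ge1$, it follows that $\|v-y\|_\infty\le C's\le\min\{\eta,16Ws^2/\eta\}$. So $v\in\Bx$, and $\psi_{\eta,W}(y,s)=0$. For larger $s$, use $\psi/s^2\le2B/s$. Bounded values of $T$ are absorbed in the constant.
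\end{proof}

\end{document}
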